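# Paired Test Adaptation Is an Armijo Rule: Convergence Rate and Optimal Damping of a Population Success Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines which mutation strength is selected by paired test adaptation (PTA), the step-size rule of the mixture model based evolution strategy (MMES). PTA compares equally ranked solutions of consecutive generations and is designed as a significance test. We show that it operates by a different mechanism. Every increase of the mutation strength worsens the next population, and the test is passed only if the progress of the mean pays for this loss. PTA thereby enforces an Armijo condition with constant $\theta/(1+\theta)$, where $\theta=2\alpha_z\mu_{eff}/d_\sigma$. We analyze the isotropic evolution strategy with weighted recombination on convex quadratic functions, in the limit of large population, damping and effective dimension. From any initialization, the mutation strength almost surely tracks $2/(1+\theta)$ times the one-generation optimum, and the algorithm realizes the fraction $4\theta/(1+\theta)^2$ of the optimal progress. This gives global linear convergence, explicit rates, and the optimal damping $d_\sigma=2\alpha_z\mu_{eff}$. With much smaller damping, a larger population brings no speedup.

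## I. Introduction

The speed of an evolution strategy (ES) depends on how it adapts its mutation strength. Cumulative step-size adaptation (CSA) measures a path in the coordinate system of the covariance matrix, which large-scale variants often cannot afford. Many of them compare the objective values of consecutive populations instead. Examples are the median success rule [2], the population success rule [3], and the PTA rule that He, Zheng and Zhou introduced with MMES [1]. PTA records the ranks at which the new population beats the old one, smooths this record, and feeds it to a $z$-test. The authors of [1] leave its convergence open and suggest looking for an indicator that guarantees sufficient descent.

The available theory falls into two groups.

- The first group computes the progress of a single generation, and hence the optimal mutation strength [4], [5]. Adaptation is added through steady-state approximations [6], [7]. These predict, for example, that CSA attains about 83% of the optimal progress on the sphere [6], but they are not convergence proofs.
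- The second group proves convergence. For the elitist (1+1)-ES, the order of the rate is known [8], [9]. With recombination, Touré, Auger and Hansen [10] prove that a rate exists and determine its sign numerically. Gissler [11] shows that it is positive on quadratic functions for a small learning rate and a large damping. Both works treat updates computed from the current generation alone. Diouane, Gratton and Vicente [12] obtain global convergence by adding an explicit sufficient-decrease test to the ES.

Rules that compare populations have been studied experimentally [2], [13], and we know of no convergence proof for one. They also have a feature that the analyses above do not meet. The two populations are sampled with different mutation strengths, so the test observes the effect of its own previous decision. This raises the first question.

***Q1: What does the paired test measure, given that it changes the populations it compares?***

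It does not measure significance. For large populations the normalized statistic is almost never of order one, so PTA works as a switch. The switch turns on a sufficient-descent condition of Armijo's type [14], whose constant comes from the growth rate of the mutation strength. One may then ask:

***Q2: Which mutation strength does PTA select, and how fast does the ES converge?***

Both answers depend on a single ratio $\theta$ of population size to damping. This leads to the last question.

***Q3: How should the damping be set?***

The main findings are as follows.

- PTA already contains the sufficient-descent indicator asked for in [1].
- The ES converges linearly from any initialization, with an asymptotically exact constant. The smoothing is kept, the mean takes its full step, and the condition number may be arbitrary.
- The choice $\theta=1$ attains the optimal progress asymptotically. The efficiency tends to zero as $\theta\to0$ or $\theta\to\infty$.

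Section II describes PTA and analyzes one comparison. Section III gives the convergence results and the parameter setting. Section IV concludes, and the proofs are in the appendices.

## II. Paired Test Adaptation (PTA)

### A. Working Procedure

Generation $g$ samples $x_i^{(g)}=m_g+\sigma_gz_i$ for $i=1,\dots,\lambda$, with independent $z_i\sim\mathcal N(0,I_n)$. The index $i{:}\lambda$ denotes the $i$-th best solution. The mean is updated by

$$m_{g+1}=m_g+\sigma_g\bar z,\qquad \bar z=\sum_{i=1}^\mu\omega_iz_{i:\lambda},\tag{1}$$

where $\mu=\lfloor\lambda/2\rfloor$, $\omega_i\propto\ln(\mu+0.5)-\ln i$ and $\sum_i\omega_i=1$. We abbreviate $\mu_{eff}=1/\sum_i\omega_i^2$ by $\nu$, and note that $\nu\sim\lambda/4$. Starting from $W_0=0$, PTA computes

$$\begin{aligned}
L_g&=\sum_{i=1}^\mu\omega_i\,\mathbb I\big[f(x^{(g-1)}_{i:\lambda})>f(x^{(g)}_{i:\lambda})\big],\\
W_g&=(1-c_\sigma)W_{g-1}+\sqrt{c_\sigma(2-c_\sigma)\nu}\,(2L_g-1),\\
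\sigma_{g+1}&=\sigma_g\exp\big((\Phi(W_g)-1+\alpha_z)/d_\sigma\big),
\end{aligned}\tag{2}$$

where $\Phi$ is the standard normal distribution function. These are the equations of [1, Sec. III-A]; the pseudo-code there applies $W_g$ one generation later. The isotropic ES is the setting in which [1, Sec. IV-B] tests PTA. A fixed covariance matrix reduces to it by a linear change of variables.

We keep the defaults $c_\sigma=0.3$ and $\alpha_z=0.05$, write $d=d_\sigma$, and define

$$\theta=\frac{2\alpha_z\nu}{d},\qquad b_g=\frac{\Phi(W_g)-1+\alpha_z}{\alpha_z}\in(-19,1).$$

Then $\ln(\sigma_{g+1}/\sigma_g)=\alpha_zb_g/d=\theta b_g/(2\nu)$.

### B. Target Mutation Strength

Let $f(x)=\frac12x^THx$ with $H$ positive definite, and let $m_0\ne0$. Only ranks are used, so we may scale $H$ to have largest eigenvalue 1. Its eigenvalues are $h_1,\dots,h_n$, the smallest is $\ell$, and

$$\tau=\operatorname{Tr}H,\qquad N=\operatorname{Tr}H^2\le\tau .$$

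The effective dimension $N$ is of order $n$ for the Sphere, Cigar and Ellipsoid problems of [1], but not for the Discus problem. We work in the limit

$$\lambda\to\infty,\qquad d\to\infty,\qquad \lambda(\lambda+d)/N\to0.\tag{3}$$

Let $E_g$ and $P_g$ be conditional on the history before generation $g$ is sampled. The symbols $o(1)$ and $o_P(1)$ denote quantities that vanish under (3), deterministically or in conditional probability. They do so uniformly in $H$, $g$ and the history.

Let $c=-\sum_i\omega_iE[\xi_{i:\lambda}]$, where the $\xi_{i:\lambda}$ are standard normal order statistics. This coefficient stays between two positive constants. With $a_g=|\nabla f(m_g)|$, put

$$\sigma_g^{opt}=\frac{c\nu a_g}{\tau},\qquad \varphi_g=\frac{c^2\nu a_g^2}{2\tau f(m_g)}\in\Big[\frac{c^2\nu\ell}{\tau},\frac{c^2\nu}{\tau}\Big].\tag{4}$$

The next lemma is the known quality gain formula [4], [5], in the form that we need.

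**Lemma 1.** *With $u=\sigma_g/\sigma_g^{opt}$,*

$$E_g\big[1-f(m_{g+1})/f(m_g)\big]=\varphi_g\big(2u-(1+o(1))u^2\big).$$

Thus $\varphi_g$ is asymptotically the largest expected relative progress that any mutation strength can make from $m_g$. The word "optimal" below refers to this quantity.

### C. Behavior under Random Selection

The $z$-test is motivated in [1] by a central limit theorem for randomly sorted solutions, in which the $\mu$ comparisons are independent. In a run, however, the solutions are sorted by the very values that are compared. With equal weights on all $\lambda$ ranks, $L_g$ would be Galton's rank order statistic, whose null distribution is uniform [15]. We need a weighted statement that also allows an adaptive shift between the samples.

**Lemma 2.** *Let $\xi$ and $\xi'$ be standard normal samples of size $\lambda$, and let $\rho$ and $t$ be random variables. Assume that $\xi'$ is independent of $(\xi,\rho,t)$ and that $\rho\to1$ in probability as $\lambda\to\infty$. Define*

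$$\Lambda(x)=\sum_{i=1}^\mu\omega_i\,\mathbb I[\xi'_{i:\lambda}<\rho\,\xi_{i:\lambda}+x].$$

1. *For fixed $\eta>0$, $\Lambda(\eta)\to1$ and $\Lambda(-\eta)\to0$ in probability.*
2. *For fixed $B>0$, $P\big(|\Lambda(t)-\tfrac12|\le B/\sqrt\lambda\big)\to0$.*

**Theorem 1.** *Suppose that the objective values of two consecutive generations are i.i.d. with a continuous distribution. Then $P\big(\sqrt\nu(2L_g-1)>B\big)\to\frac12$ for every fixed $B$, as $\lambda\to\infty$.*

On pure noise, a one-sided test of the normalized statistic therefore has asymptotic level $1/2$, whatever its nominal level. The role of $\alpha_z$ has to be sought elsewhere.

### D. Sufficient-Descent Property

The expected objective value of an offspring is $M_g=f(m_g)+\sigma_g^2\tau/2$. To leading order, it changes in one generation by

$$M_{g+1}-M_g\approx-c\sigma_ga_g+\frac{\sigma_g^2\tau}{2\nu}+\theta b_g\frac{\sigma_g^2\tau}{2\nu}.\tag{5}$$

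The first two terms are the change of $f(m_g)$. The third is caused by PTA itself. After a run of successes we have $b_g\approx1$, and the right side of (5) is then negative exactly when

$$c\sigma_ga_g-\frac{\sigma_g^2\tau}{2\nu}>\frac{\theta}{1+\theta}\,c\sigma_ga_g.\tag{6}$$

This is Armijo's condition: the decrease must exceed a fixed fraction of its linear prediction. It is equivalent to $r_g<1$, where

$$s=\frac2{1+\theta},\qquad\hat\sigma_g=s\,\sigma_g^{opt},\qquad r_g=\sigma_g/\hat\sigma_g.$$

The following theorem makes this precise and answers ***Q1***.

**Theorem 2.** *Fix $\eta\in(0,1)$, and let $B_\eta=\Phi^{-1}(1-\alpha_z\eta/4)$. Under (3):*

1. *If $r_g\le1-\eta$, then $L_{g+1}=1-o_P(1)$.*
2. *If $r_g\ge1+\eta$, then $L_{g+1}\,\mathbb I[W_g\ge B_\eta]=o_P(1)$.*
3. *For any $r_g$ and any fixed $B$, $P_g\big(\sqrt\nu\,|2L_{g+1}-1|\le B\big)=o(1)$.*

Part 3 excludes the operating point for which PTA was designed, where $W_g$ stays near the critical value of the test. At that point the mutation strength could keep creeping up until the progress vanishes.

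## III. Convergence Analysis

### A. Tracking Property

The smoothing delays the response of PTA, but only by a bounded number of generations.

**Lemma 3.** *Fix $\eta\in(0,1)$ and let $k=44$. Under (3), with conditional probability $1-o(1)$,*

$$\sum_{j=0}^{k-1}b_{g+j}\ge3\ \text{ if } r_g\le1-\eta,\qquad\sum_{j=0}^{k-1}b_{g+j}\le-66\ \text{ if } r_g\ge1+\eta.$$

The mutation strength is thus pushed toward $\hat\sigma_g$ from both sides. This yields the main result, which answers ***Q2***.

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $K$ with the following property. Let $\lambda,d\ge K$ and $N\ge K\lambda(\lambda+d)$. Then, for every $m_0\ne0$ and $\sigma_0>0$, almost surely*

$$\limsup_{G\to\infty}\frac1G\,\#\{g<G:|r_g-1|>\varepsilon\}\le\varepsilon\tag{7}$$

*and*

$$\limsup_{G\to\infty}\left|\frac{\ln f(m_0)-\ln f(m_G)}{\sum_{g<G}\varphi_g}-\frac{4\theta}{(1+\theta)^2}\right|\le\frac{\varepsilon}{1+\theta}.\tag{8}$$

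The constant $K$ depends neither on the condition number nor on $\theta$.

### B. Convergence Rate

Let $CR$ denote any limit point of $G^{-1}\ln(f(m_0)/f(m_G))$ as $G\to\infty$. Combining (8) with (4) gives global linear convergence.

**Corollary 1.** *Under (3), if $\theta$ is bounded away from zero, then almost surely*

$$CR\ge(1-o(1))\,\frac{4\theta}{(1+\theta)^2}\cdot\frac{c^2\nu\ell}{\tau}.$$

*On the sphere, $CR=(1+o(1))\,\dfrac{4\theta}{(1+\theta)^2}\cdot\dfrac{c^2\nu}{n}$.*

The constant can also be identified beyond the sphere.

**Theorem 4.** *Let $y$ be the unique solution in $(0,\ell)$ of*

$$\sum_{i=1}^n\frac{h_iy}{h_i-y}=\theta\tau.\tag{9}$$

*Fix $\eta\in(0,1)$, and assume that $\theta\ge\eta$ and $y\le(1-\eta)\ell$. Under (3), almost surely*

$$CR=(1+o(1))\,\frac{4c^2\nu y}{(1+\theta)\tau}.$$

The assumption holds for the Ellipsoid problem with fixed condition number and fixed $\theta$. There, the left side of (9) divided by $\tau$ converges to an integral that diverges as $y\to\ell$. Equation (9) is a counterpart of the eigenvalue problem that appears in the approximate analysis of self-adaptation [7].

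### C. Parameters

The efficiency $4\theta/(1+\theta)^2$ answers ***Q3***.

- **Matched damping.** The efficiency equals 1 exactly when $\theta=1$, that is, when $d_\sigma=2\alpha_z\mu_{eff}$. The Armijo constant is then $1/2$, and no knowledge of $H$ is needed. For $\sqrt2-1<\theta<\sqrt2+1$, the efficiency exceeds the value $2(\sqrt2-1)$ predicted for CSA in [6].
- **Small damping.** If $d_\sigma\ll\lambda$, the rate on the sphere is $(1+o(1))\,2c^2d_\sigma/(\alpha_zn)$. It no longer grows with the population size.
- **Large damping.** If $d_\sigma\gg\lambda$, PTA barely disturbs its own measurement. It then selects $2\sigma_g^{opt}$, and the efficiency tends to zero. The disturbance is therefore what makes PTA efficient.

For $n=1000$, the defaults of [1] are $\lambda=24$ and $d_\sigma=1$, which give $\theta\approx0.70$. The restart scheme of [1] doubles $\lambda$ and $d_\sigma$ together, which nearly preserves $\theta$. Both choices agree with the first item. These values are too small for (3), so the agreement is an observation and not a consequence of the theorems.

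## IV. Conclusion

We have shown that PTA implements an Armijo rule through the effect of its own updates on the next population. On convex quadratic functions this determines the mutation strength, the convergence rate, and the best damping.

Two limitations remain. The results are asymptotic, with no numerical value for $K$, so they do not cover $d_\sigma=1$. They also concern PTA with a fixed Gaussian distribution. A theorem for the complete MMES would have to control the mixture sampling and the adaptation of the direction vectors as well.

## Appendix A: Proof of Lemma 1 and Auxiliary Estimates

We drop the index $g$, mark generation $g+1$ by a prime, and write $f=f(m)$. Expectations and the norms $\|\cdot\|_p$ are conditional on the history. Constants $C$ are absolute, and $C_p$ depends only on $p$. Put $e=Hm/a$ and $\delta=\ln(\sigma'/\sigma)$, so that $|\delta|\le1/d$. Note that $u=sr$, $a^2\le2f$, and

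$$\sigma\sqrt N/a=uc\nu\sqrt N/\tau=o(1)\,u.\tag{A1}$$

Let $Z=(z_1,\dots,z_\lambda)$. Then $\bar z=Zv$, where $v$ is one of at most $\lambda^\mu$ rearrangements of $(\omega_1,\dots,\omega_\mu,0,\dots,0)$. Each of them has $|v|^2=1/\nu$.

**Linear term.** Let $q$ be a unit vector determined by the history. Since $|q^T\bar z|\le|Z^Tq|/\sqrt\nu$ and $|Z^Tq|^2\sim\chi^2_\lambda$, we have $\|q^T\bar z\|_p\le C_p$.

Let $X_q$ be the maximum of $-q^TZv$ over all rearrangements. Its mean is $c$, and its variance is at most $1/\nu$ by the Gaussian Poincaré inequality. As $-q^T\bar z\le X_q$ for every $q$, we get $|E\bar z|\le c$.

Put $X=-e^T\bar z$. The solutions are ranked by $e^Tz_i+\epsilon_i$, where $\epsilon_i=\sigma(z_i^THz_i-\tau)/(2a)$. The actual $v$ therefore minimizes $v^T(Z^Te+\epsilon)$, which gives $0\le X_e-X\le2|\epsilon|/\sqrt\nu$. Since $E|\epsilon|^2=\lambda\sigma^2N/(2a^2)$, (A1) yields

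$$X\le X_e=c+o_P(1),\qquad E(X_e-X)=o(1)u,\qquad|E\bar z+ce|^2\le2c(c-EX)=o(1)u.\tag{A2}$$

**Quadratic term.** For a positive definite $A$, put $Q_A=\nu\bar z^TA\bar z/\operatorname{Tr}A$. For any ranking, $|Q_A-1|$ is at most the Frobenius norm of $Z^TAZ/\operatorname{Tr}A-I_\lambda$. The square of this norm is a Gaussian polynomial of degree four, with mean $\lambda(\lambda+1)\operatorname{Tr}A^2/(\operatorname{Tr}A)^2$. All $L^p$ norms of such polynomials are equivalent, with constants depending only on $p$ [16, Ch. 5]. Hence

$$\|Q_A-1\|_p\le C_p\lambda\sqrt{\|A\|/\operatorname{Tr}A},\tag{A3}$$

which is $o(1)$ for $A=H$ and $A=H^2$. With $Q=Q_H$,

$$f'-f=-\sigma aX+\frac{\sigma^2\tau}{2\nu}Q=-f\varphi\,(2uX/c-u^2Q).\tag{A4}$$

Taking expectations proves Lemma 1. ∎

**Slow variation.** Define $F=f+\sigma^2$ and $S^2=\sigma^2a^2+\sigma^4N/2$. We show that there is a random variable $D\ge0$ with $\|D\|_p\le C_p\nu/\tau=o(1/d)$ such that

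$$|\hat\sigma'^2-\hat\sigma^2|\le D(\sigma^2+\hat\sigma^2),\qquad F\le(1+D)F',\qquad S'/S=1+o_P(1).\tag{A5}$$

We have $a'^2-a^2=2\sigma(H^2m)^T\bar z+\sigma^2NQ_{H^2}/\nu$ and $|H^2m|\le a$. Thus

$$|a'^2-a^2|\le Y(\sigma a+\sigma^2N/\nu),\qquad\|Y\|_p\le C_p.$$

Multiplying by $(sc\nu/\tau)^2$ proves the first claim. The same bound is at most $CY(N^{-1/2}+\nu^{-1})S^2/\sigma^2$, which proves the third.

For the second claim, let $\mathcal E=\{Q\ge\frac12,\ X^2\le\tau/(8\nu)\}$. On $\mathcal E$, using $\tau\ge8\nu$ and minimizing over $\sigma$ in the last step,

$$F'\ge f'\ge F-\sigma aX+\frac{\sigma^2\tau}{8\nu}\ge F\Big(1-\frac{4\nu X^2}{\tau}\Big).$$

So $F/F'\le1+8\nu X^2/\tau$ on $\mathcal E$. In all cases $f\le2f'+\sigma^2\tau Q/\nu$ and $\sigma^2\le2\sigma'^2$, so $F/F'\le2(1+\tau Q/\nu)$.

A standard normal vector $z$ satisfies $P(z^THz\le\tau-2\sqrt{Nx})\le e^{-x}$ [17, Lemma 1]. Take $x=\tau/16$ and a union bound over the rearrangements. Since $\lambda\ln\lambda=o(\tau)$,

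$$P(\mathcal E^c)\le\lambda^\mu e^{-\tau/16}+P(\chi^2_\lambda>\tau/8)\le e^{-\tau/C}.$$

The Cauchy–Schwarz inequality now gives $\|(F/F'-1)_+\|_p\le C_p\nu/\tau$, which completes (A5).

## Appendix B: Proof of Lemma 2 and Theorem 1

For $\beta\in(0,\frac12)$, let $I=\{i:\beta\mu\le i\le(1-\beta)\mu\}$. For large $\lambda$, we have $\omega_i\ge\beta/\lambda$ on $I$. The limiting total weight outside $I$ tends to zero with $\beta$.

On compact subintervals of $(0,1)$, the normal quantile process converges weakly, in the uniform norm, to a continuous process [18, Cor. 21.5]. Hence, on $I$,

$$\Gamma_i:=\xi'_{i:\lambda}-\rho\,\xi_{i:\lambda}=(1-\rho)\Phi^{-1}(i/\lambda)+\lambda^{-1/2}\big(T'(i/\lambda)-\rho\,T(i/\lambda)\big),$$

where the processes $T$ and $T'$ are bounded in probability and asymptotically equicontinuous. In particular $\max_I|\Gamma_i|\to0$ in probability. Letting $\beta\to0$ proves part 1.

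For part 2, fix $\beta$ so that the weight outside $I$ is below $1/8$, and fix $R>2B/\beta$. Since $\Phi^{-1}$ is Lipschitz on the relevant interval and $\rho\to1$,

$$\sqrt\lambda\,\max\{|\Gamma_i-\Gamma_{i'}|:\ i,i'\in I,\ |i-i'|\le R\sqrt\lambda\}\to0\quad\text{in probability}.\tag{B1}$$

Fix an integer $J$ and put $\kappa=1/(J^2\sqrt\lambda)$. For $0\le j<J$, let $\mathcal A_j$ be the event $|\Lambda(t+j\kappa)-\frac12|\le B/\sqrt\lambda$. We claim that, for large $\lambda$, at most one of these events occurs when the maximum in (B1) is below $\kappa/4$.

Suppose that $\mathcal A_j$ and $\mathcal A_{j'}$ occur with $j<j'$. Both values of $\Lambda$ lie in $[3/8,5/8]$. So some index in $I$ has $\Gamma_i<t+j\kappa$, and another has $\Gamma_i\ge t+(j+1)\kappa$. Between them lies an index where $\Gamma_i$ is within $\kappa/4$ of $t+(j+\frac12)\kappa$. At least $R\sqrt\lambda$ indices of $I$ near it then have $\Gamma_i\in(t+j\kappa,\,t+(j+1)\kappa)$. Consequently

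$$\Lambda(t+j'\kappa)-\Lambda(t+j\kappa)\ge\beta R/\sqrt\lambda>2B/\sqrt\lambda,$$

a contradiction. It follows that $\sum_jP(\mathcal A_j)\le1+o(1)$.

Replacing $t$ by $t+j\kappa$ is the same as subtracting $j\kappa$ from every entry of $\xi'$. This changes the law of $\xi'$ by at most $j\kappa\sqrt\lambda\le1/J$ in total variation. By independence, $P(\mathcal A_0)\le P(\mathcal A_j)+1/J$. Averaging over $j$ gives $P(\mathcal A_0)\le2/J+o(1)$, and $J$ is arbitrary. ∎

In Theorem 1, the law of $L_g$ does not depend on the continuous distribution, so we may take it to be normal. Part 2 with $\rho=1$ and $t=0$ shows that $\sqrt\nu\,|2L_g-1|\to\infty$ in probability. Exchanging the samples maps $L_g$ to $1-L_g$, so both signs are equally likely. ∎

## Appendix C: Proof of Theorem 2

We use the following bound [19, Thm. 2.2]. Let $z$ be standard normal, and let $\phi\in C^2$ be such that $\phi(z)$ has a finite fourth moment and variance $S^2$. The total variation distance between $\phi(z)$ and the normal law with the same mean and variance is at most

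$$2\sqrt5\,\big(E|\nabla\phi|^4\big)^{1/4}\big(E\|\nabla^2\phi\|^4\big)^{1/4}/S^2.$$

For $\phi(z)=f(m+\sigma z)$, the mean is $M$ and the variance is the $S^2$ of Appendix A. The gradient is a Gaussian vector, so $E|\nabla\phi|^4\le3(E|\nabla\phi|^2)^2\le12S^4$. Also $\|\nabla^2\phi\|=\sigma^2\le S\sqrt{2/N}$. The distance is therefore at most $13/\sqrt N$, for every $\sigma$.

Couple generation $g$ to a normal sample, and then couple generation $g+1$ conditionally on everything before it. Outside an event of probability $26\lambda/\sqrt N=o(1)$, the two sets of objective values are $M+S\xi_i$ and $M'+S'\xi_i'$. Then $L_{g+1}=\Lambda(t)$ with

$$\rho=S/S',\qquad t=(M-M')/S'.$$

By construction, $\xi'$ is independent of $(\xi,\rho,t)$, and $\rho=1+o_P(1)$ by (A5). Lemma 2 applies along every sequence of histories, hence uniformly. Its second part proves part 3.

Next, $e^{2\delta}-1=(\theta/\nu)(b+O(1/d))$ and $\sigma\tau/(2\nu)=rca/(1+\theta)$. By (A3) and (A4),

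$$\frac{M'-M}{c\sigma a}=-\frac Xc+r\Big(\frac{1+\theta b}{1+\theta}+o_P(1)\Big).\tag{C1}$$

By (A1) and (A5), $S'=\sigma a\,(1+o(1)r)(1+o_P(1))$.

If $r\le1-\eta$, then $X=c+o_P(1)$ by (A2). Since $b<1$, (C1) gives $t\ge c\eta-o_P(1)$.

If $r\ge1+\eta$ and $W_g\ge B_\eta$, then $b\ge1-\eta/4$. Using $X\le c+o_P(1)$, the right side of (C1) is at least

$$r\Big(1-\frac\eta4-\frac1{1+\eta}-o_P(1)\Big)\ge r\Big(\frac\eta4-o_P(1)\Big).$$

Hence $t\le-c\eta/4+o_P(1)$ on this event. Since $\Lambda$ is nondecreasing, the first part of Lemma 2 proves parts 1 and 2. ∎

## Appendix D: Proof of Lemma 3

The first inequality of (A5) and $|\delta|\le1/d$ give

$$(1+r'^{-2})/(1+r^{-2})=1+o_P(1).\tag{D1}$$

With probability $1-o(1)$, the ratio $r$ therefore stays on the same side of 1 for all $k$ generations, at distance at least $\eta/2$. We apply Theorem 2 with $\eta/2$ at each of these generations, and discard the $o(1)$ exceptional probability. Put $w_j=0.3\,W_j/\sqrt{0.51\nu}$. Then

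$$w_{j+1}=0.7w_j+0.3(2L_{j+1}-1),\qquad|w_j|\le1.$$

Suppose that $r_g\le1-\eta$. Then $L_{g+j}\ge0.999$ for $1\le j<k$. Starting from $w_g\ge-1$, we obtain $w_{g+j}\ge0.01$ for $2\le j<k$, and so $b_{g+j}\ge0.99$ for large $\lambda$. The sum is at least $-38+42\cdot0.99>3$.

Suppose that $r_g\ge1+\eta$, and let $B=B_{\eta/2}$. Two facts hold throughout the block.

- (a) If $W_j\ge B$, then $L_{j+1}\le0.001$, by part 2 of Theorem 2.
- (b) $W_j$ and $W_{j+1}$ are not both in $[0,B]$. Otherwise $\sqrt{0.51\nu}\,|2L_{j+1}-1|\le B$, which part 3 excludes.

Assume that $W_j,\dots,W_{j+3}$ are all positive. If $W_j,W_{j+1}\ge B$, then (a) gives $w_{j+2}\le0.7(0.7-0.2994)-0.2994<0$. Otherwise $W_i<B$ for some $i\in\{j,j+1\}$. Then $w_{i+1}\le0.3+o(1)$, while $W_{i+1}\ge B$ by (b). Now (a) gives $w_{i+2}\le0.21-0.2994+o(1)<0$. Both cases are contradictory.

Each group of four consecutive generations thus contains one with $W\le0$, and hence with $b\le-9$. The group contributes at most $-6$, and there are 11 groups. ∎

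## Appendix E: Proof of Theorem 3

Below, $o(1)$ refers to (3), while $o(G)$ refers to $G\to\infty$ for a fixed problem and fixed parameters.

**Step 1: drift.** As in [8], we use a potential that penalizes the deviation of the mutation strength from a reference value. Define

$$U=\sigma^2+\frac{\hat\sigma^4}{\sigma^2},\qquad V=\frac UF,\qquad\psi=\frac{r^2-r^{-2}}{r^2+r^{-2}}.$$

By (A5), $\hat\sigma'^4\le\hat\sigma^4+2(2D+D^2)\sigma^2U$. Therefore

$$\frac{V'}{V}\le(1+D)\big(\cosh2\delta+\psi\sinh2\delta+C(D+D^2)\big)=1+\frac{2\alpha_z}{d}\,b\psi+D_1,$$

where $\|D_1\|_p=o(1/d)$ for every fixed $p$.

The quantity $\psi$ is a bounded, uniformly continuous function of $\ln(1+r^{-2})$. By (D1), $E_g|\psi_{g+j}-\psi_g|=o(1)$ for $j\le k$. Multiply the inequalities of $k$ consecutive generations and apply Hölder's inequality. For $p=1,2$, this gives

$$E_g\big[V_{g+k}^p\big]\le V_g^p\Big(1+\frac{2\alpha_zp}{d}\Big(\psi_g\,E_g\sum_{j<k}b_{g+j}+o(1)\Big)\Big).$$

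If $|r_g-1|\ge\eta$, Lemma 3 shows that $\psi_gE_g\sum_jb_{g+j}\le-|\psi_g|$ far enough along (3). If $|r_g-1|<\eta$, both sides are $O(\eta)$. As $\eta$ is arbitrary, there is a deterministic $\epsilon=o(1)$ such that

$$E_g\big[V_{g+k}^p\big]\le V_g^p\Big(1-\frac{2\alpha_zp}{d}\big(|\psi_g|-\epsilon\big)\Big),\qquad p=1,2.\tag{E1}$$

**Step 2: time averages.** If $|\psi|\le\frac12$, then $V\le C\hat\sigma^2/F\le C$. So (E1) gives $E_g[V_{g+k}^2]\le(1-\alpha_z/d)V_g^2+C$, and $\sup_gE[V_g^2]<\infty$. Also, $U\ge\max(\sigma^2,2\hat\sigma^2)$ and $F\le a^2/(2\ell)+\sigma^2$. Hence $V$ is bounded below by a positive constant that depends on the problem and the parameters.

We use the strong law for martingale differences with bounded second moments, on each residue class modulo $k$. It shows that replacing $V_{g+k}$ or $\ln V_{g+k}$ by its $E_g$-expectation changes a sum over $g<G$ by $o(G)$, almost surely.

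Jensen's inequality and (E1) give $E_g\ln V_{g+k}\le\ln V_g-(2\alpha_z/d)(|\psi_g|-\epsilon)$. Summing and telescoping, we obtain $\sum_{g<G}|\psi_g|\le\epsilon G+o(G)$. This proves (7).

Summing (E1) with $p=1$ gives, in the same way, $\sum_{g<G}V_g(|\psi_g|-\epsilon)\le o(G)$. Put

$$\tilde\varphi=\frac{c^2\nu a^2}{2\tau F},\qquad\Xi=|r^2-r^{-2}|,\qquad\text{so that}\qquad V=\frac{2s^2\nu}{\tau}\,\tilde\varphi\,(r^2+r^{-2}).$$

Since $r^2+r^{-2}\le2+\Xi$, it follows that

$$\sum_{g<G}\tilde\varphi_g\Xi_g\le3\epsilon\sum_{g<G}\tilde\varphi_g+o(G).\tag{E2}$$

**Step 3: progress.** By (A4) and $\sigma^2/F=2s^2r^2\nu\tilde\varphi/\tau$,

$$\Delta:=\frac{F'}{F}-1=-\tilde\varphi\Big(\frac{2srX}{c}-s^2r^2\big(Q+O(\nu/\tau)\big)\Big),\qquad\|\Delta\|_p\le C_p\,s\tilde\varphi\,(r+r^2).$$

We use the elementary inequalities

$$|\ln(1+\Delta)|\le|\Delta|\max(1,F/F'),\qquad|\ln(1+\Delta)-\Delta|\le\Delta^2\max(1,F/F').$$

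The moments of $\max(1,F/F')$ are bounded by (A5).

If $r\in[\frac12,2]$, use the second inequality together with (A2), (A3), $\tilde\varphi=o(1)$ and $|r-1|\le\Xi$. Otherwise, use the first inequality and $1+r+r^2\le C\Xi$. In both cases,

$$\big|E_g\ln(F_g/F_{g+1})-(2s-s^2)\tilde\varphi_g\big|\le s\tilde\varphi_g\big(C\Xi_g+o(1)\big).\tag{E3}$$

The conditional second moment of $\ln(F_g/F_{g+1})$ is at most a fixed multiple of $V_g^2$, so the martingale strong law applies. Summing (E3) and using (E2),

$$\Big|\ln\frac{F_0}{F_G}-(2s-s^2)\sum_{g<G}\tilde\varphi_g\Big|\le o(1)\,s\sum_{g<G}\tilde\varphi_g+o(G).\tag{E4}$$

**Step 4: removing the regularization.** We have

$$0\le\varphi-\tilde\varphi=\varphi\,\sigma^2/F\le o(1)\,\tilde\varphi\,(1+\Xi).\tag{E5}$$

By (E2), $\sum_{g<G}\varphi_g=(1+o(1))\sum_{g<G}\tilde\varphi_g+o(G)$.

Let $q$ be a unit eigenvector of $H$ with eigenvalue 1, so that $f(m_{g+1})\ge\frac12(q^Tm_{g+1})^2$. Given the history, $q^Tm_{g+1}$ equals one of at most $\lambda^\mu$ normal variables with variance $\sigma_g^2/\nu$. Hence

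$$P\big(|q^Tm_{g+1}|\le\sigma_g/g^2\big)\le\lambda^\mu\sqrt\nu/g^2.$$

The Borel–Cantelli lemma gives $\ln F_G-\ln f(m_G)=O(\ln G)$ almost surely.

Finally, $\sum_{g<G}\varphi_g\ge Gc^2\nu\ell/\tau$ and $2s-s^2=4\theta/(1+\theta)^2$. Dividing (E4) by $\sum_{g<G}\varphi_g$ proves (8). ∎

## Appendix F: Proof of Theorem 4

Constants may now depend on $\eta$. The left side of (9) increases from 0 to $\infty$ on $(0,\ell)$, so $y$ exists and is unique. Put

$$A=H^2(H-yI)^{-1},\qquad F_A=\tfrac12m^TAm+\sigma^2,\qquad R^*=2sc^2\nu y/\tau.$$

Then

$$H\preceq A\preceq H/\eta,\qquad|Am|\le a/\eta,\qquad AH=H^2+yA,\qquad\operatorname{Tr}A=(1+\theta)\tau,$$

where the last identity is (9). In particular $F\le F_A\le F/\eta$, and

$$F_A'-F_A=\sigma(Am)^T\bar z+rc\sigma a\,Q_A+\sigma^2(e^{2\delta}-1).$$

As in Step 3, $\|F_A'/F_A-1\|_p\le C_ps\tilde\varphi(r+r^2)$. By (A5), $F_A/F_A'\le(1+D)/\eta$.

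For $r\in[\frac12,2]$, we have $E\bar z=-ce+o(1)$ by (A2) and $EQ_A=1+o(1)$ by (A3). Since $(Am)^Te=a+y\,m^TAm/a$,

$$E[F_A'-F_A]=c\sigma a\,(r-1+o(1))-rR^*(F_A-\sigma^2).$$

In this range $\sigma^2/F_A=o(1)$. For every $r$, (4) and (E5) give $R^*\le2s\varphi\le2s\tilde\varphi(2+\Xi)$. The two cases of Step 3 therefore yield

$$\big|E_g\ln(F_{A,g}/F_{A,g+1})-R^*\big|\le s\tilde\varphi_g\big(C\Xi_g+o(1)\big).$$

Sum over $g$, and use (E2), the martingale strong law and $F\le F_A\le F/\eta$. We obtain

$$\big|\ln(F_0/F_G)-R^*G\big|\le o(1)\,s\sum_{g<G}\tilde\varphi_g+o(G).$$

Since $\theta\ge\eta$, we have $2s-s^2\ge\eta s$. By (E4), the right side is then at most $o(1)\ln(F_0/F_G)+o(G)$. Together with Step 4, this gives $CR=(1+o(1))R^*$, which is the claim. ∎
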